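\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{Low Displacement Rank Cannot Replace Dense Layers:\\ The Exact Compression Order of Networks with Two Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weight matrix of low displacement rank (LDR) stores a layer in $O(n)$ numbers instead of $n^2$. We ask whether such a saving is always available for networks with width $O(n)$, bounded spectral norms and one output, when a constant mean squared error is tolerated. With one hidden layer, $\Theta(n)$ bits are necessary and sufficient. We prove that with two hidden layers the answer is $\Theta(n^2/\log n)$ bits, for every non-affine Lipschitz activation. The lower bound holds against every compressed format. Specifically, a network with a single dense block classifies a distribution perfectly with constant margin, while every $b$-bit model has accuracy at most $\frac12+O((b+n)\log n/n^2)$. Consequently, LDR networks of bounded depth with polynomially bounded weights need total displacement rank $\Omega(n/\log^2n)$, which is within a factor $\log^2 n$ of the trivial bound.
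\end{abstract}

\section{Introduction}
Fully connected layers account for much of the memory used by neural networks. A common remedy is to give their weight matrices an algebraic structure.

\textbf{LDR Networks and Their Promise:} Circulant, Toeplitz-like and other LDR matrices have $O(n)$ parameters and fast multiplication algorithms. In experiments they often replace dense layers with little loss \cite{cheng,sindhwani,thomas}. Zhao et al.\ \cite{zhao} proved that LDR networks are universal approximators, and transferred to them error bounds for shallow and deep dense networks.

\textbf{Motivation of This Work:} The constructions of \cite{zhao} spend one $n\times n$ LDR block on each neuron of the dense network. A dense $n\times n$ layer thus becomes $n$ blocks, and order $n^2$ parameters remain. This leaves open whether the promised saving can be guaranteed. We study the question under assumptions that favor compression: the dense network has constant depth, bounded spectral norms and a scalar output, the compressor knows the data distribution, and a constant average error is acceptable. Counting parameters does not decide the matter. Networks with one hidden layer also have order $n^2$ weights, and under these assumptions they compress to $O(n)$ bits.

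\textbf{Technical Preview and Contributions:}
\begin{itemize}
\item Networks with two hidden layers can require $\Omega(n^2/\log n)$ bits in any format, and models with $o(n^2/\log n)$ bits then perform at chance level (Theorem \ref{tmain}). The proof hides the label in a high-frequency component of a latent distribution. Hypercontractivity and a contour shift show that short descriptions cannot detect this component.
\item The factor $n$ lost in \cite{zhao} is necessary up to logarithms. The same parameter bound holds for every algebraically parametrized family of weight matrices (Theorem \ref{tldr}).
\item Every network in the class can be compressed to $O(n^2/\log n)$ bits (Theorem \ref{tupper}). Hence the lower bound has the exact order, including the logarithm (Theorem \ref{torder}).
\end{itemize}

\textbf{Outline:} Section 2 discusses earlier work and Section 3 states the problem. Section 4 proves the lower bound, and Section 5 applies it to LDR networks. Section 6 gives the matching compression procedure. Section 7 concludes.

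\section{Related Work}
\textbf{\textit{Compression \& Error Bound Analysis:}} Networks with one hidden layer can be compressed by sampling neurons, as in Barron's theorem \cite{barron}. For deeper norm-bounded networks, covers and compressions are constructed in \cite{bft,arora,dg,shamir}. For ReLU layers of stable rank proportional to $n$, and without further assumptions on the data, their sizes are of order at least $n^2$.

The closest lower bounds that we know come from shattering. In our normalization, Vardi, Shamir and Srebro \cite{vss} shatter a number of points linear in the width at constant margin. Daniely and Granot \cite{dg} shatter $\tilde\Omega(n^2)$ points, but at margin of order $n^{-1/2}$. At constant error these results leave a gap between $n$ and $n^2$. Our notion of compression is close to the approximate description length of \cite{dg}. It differs from a covering number in that the decoder is not given the data distribution.

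\textbf{\textit{Structured Matrices in Neural Networks:}} Thomas et al.\ \cite{thomas} learn the displacement operators and bound the VC dimension of the resulting networks. Araujo et al.\ \cite{araujo} simulate dense networks by diagonal-circulant ones, at a cost that grows with the ranks of the dense matrices.

\textbf{\textit{Sources of the Techniques:}} Hypercontractivity is a standard tool for one-way communication lower bounds \cite{gkkrw}. Rounding a Hadamard transform to the Boolean cube, and splitting the result between two parties by a coordinatewise product, comes from work on Forrelation \cite{rt,grt}. Our restriction to biases in $[-\frac12,\frac12]$ parallels \cite{chhl}. Priors that differ only at high frequencies appear in deconvolution \cite{fan}. Logarithmic savings in estimating nonsmooth functionals appear in \cite{lns,vv}.

\section{Preliminaries on LDR Matrices and Neural Networks}
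We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\odot$ for the coordinatewise product. Put $\|f\|_\mu^2=\int f^2d\mu$. Logarithms are natural, and $n$ is sufficiently large.

\subsection{Matrix Displacement}
Let $\Delta_{A,B}(M)=M-AMB$, and assume that this linear map on $n\times n$ matrices is invertible, as it is in \cite{zhao}. The matrices of \emph{displacement rank} at most $r$ are
\[
M=\Delta_{A,B}^{-1}(UV^T),\qquad U,V\in\R^{n\times r}.
\]
Their entries are quadratic polynomials in $2nr$ parameters. If some entries of $A$ and $B$ are also trained, Cramer's rule makes the entries of $M$ rational functions of degree $O(n^2)$. An \emph{LDR network} is a network whose weight matrices are assembled from such blocks.

\subsection{Dense Neural Networks}
Fix a $1$-Lipschitz, non-affine activation $\sigma$ with $|\sigma(0)|\le1$, such as ReLU, tanh or the logistic function. The input domain is $\mathcal B=\{x\in\R^n:|x|\le\sqrt n\}$, which contains $[-1,1]^n$.

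\begin{definition}
For $K\ge1$, the class $\mathcal N_L(n,K)$ consists of the functions
\[
f(x)=\tfrac1n\alpha^Th_L,\qquad h_l=\sigma(W_lh_{l-1}+\theta_l),\qquad h_0=x,
\]
with all widths at most $Kn$, $\|W_l\|\le K$, and $|\theta_l|,|\alpha|\le K\sqrt n$.
\end{definition}

These functions are bounded on $\mathcal B$ by a constant depending only on $K$ and $L$. For ReLU, rescaling gives the familiar setting of inputs in the unit ball and spectral norms at most one.

We use the following standard fact \cite[Theorem 4.4.5]{vershynin}. If an $N\times N'$ matrix $M$ has independent centered entries in $[-1,1]$, then, for an absolute constant $C$,
\begin{equation}\label{enorm}
\Pr\big(\|M\|>C(\sqrt N+\sqrt{N'}+t)\big)\le2e^{-t^2}.
\end{equation}

\subsection{Problem Statement}
A \emph{decoder} assigns a Borel function $G_s:\mathcal B\to\R$ to every finite binary string $s$. Its running time is unrestricted. Every file format for pruned, quantized, structured or distilled models is a decoder. We write $|s|$ for the length of $s$.

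\begin{definition}
Let $b_L(n,K,\epsilon)$ be the least $b$ for which some decoder has the following property. For every $f\in\mathcal N_L(n,K)$ and every probability measure $\mu$ on $\mathcal B$, some string $s$ with $|s|\le b$ satisfies $\|f-G_s\|_\mu\le\epsilon$.
\end{definition}

The string may depend on both $f$ and $\mu$. For fixed $K$ and $\epsilon$ we consider two tasks:
\begin{itemize}
\item Determine the growth of $b_L(n,K,\epsilon)$ in $n$.
\item Determine the displacement rank that an LDR network needs to reach error $\epsilon$.
\end{itemize}

\section{The Incompressibility Property of Dense Neural Networks}
We first construct two distributions on the Boolean cube and prove that a fixed test distinguishes very few of their translates. We then show that a network can distinguish a translate stored in its weights. In this section $C$ denotes absolute constants.

Let $d$ be the power of two with $n/4<d\le n/2$. Let $H$ be the Walsh--Hadamard matrix, with entries $H_{ij}=d^{-1/2}(-1)^{i\cdot j}$ indexed by $\mathbb F_2^{\log_2d}$. It is symmetric and orthogonal. Define the probability density
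\[
p(t)=c_0\Big(\frac{\sin(t/12)}{t}\Big)^6 ,
\]
where $c_0$ is the normalizing constant. It is even, has a finite fourth moment, and extends to an entire function with
\begin{equation}\label{ep}
|p(t+\ii s)|\le Ce^{|s|/2}(1+|t|)^{-6}\qquad(t,s\in\R).
\end{equation}
Moving the contour to infinity shows that $\int p(t)e^{\ii\lambda t}dt=0$ for $|\lambda|>\frac12$. Hence, for $y\in\{\pm1\}$,
\[
p_y(t)=p(t)(1+y\cos t)
\]
is an even probability density, and $\int p_y(t)\cos t\,dt=y/2$. Put $M=2\int t^2p(t)\,dt$ and $\tau=\min\{1,1/(20M)\}$.

Generate a pair $(y,v)$ as follows.
\begin{enumerate}
\item[i)] Choose $y\in\{\pm1\}$ uniformly.
\item[ii)] Choose $z\in\R^d$ with independent coordinates of density $p_y$.
\item[iii)] Put $m(z)=\frac12\sin(\tau Hz)$, coordinatewise. Choose $v\in\{\pm1\}^d$ with independent coordinates of means $m_j(z)$.
\end{enumerate}

\begin{theorem}\label{ttail}
For $F:\{\pm1\}^d\to[-1,1]$, define $X(g)=\E_{y,v}[\,yF(g\odot v)\,]$. If $g$ is uniform on $\{\pm1\}^d$, then
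\[
\Pr\big(|X(g)|>1/d\big)\le e^{-\Lambda},\qquad\text{where }\Lambda=\frac d{256\log d}.
\]
\end{theorem}

\begin{proof}
Put $Y=8\log d$ and $q=d/(4Y^2)\ge2$. Let $\|\cdot\|_q$ be the $L^q$ norm for the uniform measure on the cube. For $m\in\mathbb C^d$, define
\[
T_mF(g)=\sum_{v\in\{\pm1\}^d}F(g\odot v)\prod_j\frac{1+m_jv_j}2 .
\]
We claim that
\begin{equation}\label{econtract}
\|T_{m+\delta}F\|_q\le\|F\|_q\quad\text{if }m\in[-\tfrac12,\tfrac12]^d,\ \delta\in\mathbb C^d,\ \max_j|\delta_j|\le\frac1{2\sqrt q}.
\end{equation}
The operator is a composition of operators acting on single coordinates. By Fubini's theorem it suffices to treat a complex-valued function $A+B\chi$ of one sign $\chi$. Here $T_\rho(A+B\chi)=A+\rho B\chi$, so
\[
T_{m+\delta}=\tfrac12T_{2m}+\tfrac12T_{2\delta}.
\]
The operator $T_{2m}$ is an average of translations, hence a contraction. For $|\rho|\le q^{-1/2}$ we have
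\[
\|A+\rho B\chi\|_q\le\big\||A|+|\rho B|\chi\big\|_q\le\big(|A|^2+(q-1)|\rho B|^2\big)^{1/2}\le\|A+B\chi\|_2\le\|A+B\chi\|_q .
\]
The first step follows by expanding $|A\pm\rho B|^2$ and using convexity of $u\mapsto u^{q/2}$. The second is Bonami's two-point inequality for real coefficients \cite[Chapter 10]{odonnell}. This proves \eqref{econtract}.

By definition,
\[
X=\tfrac12\Big(\E_{z\sim p_{+1}^{\otimes d}}-\E_{z\sim p_{-1}^{\otimes d}}\Big)T_{m(z)}F .
\]
Change the laws of the coordinates one at a time. Since $\frac12(p_{+1}-p_{-1})(t)=p(t)\cos t$, we obtain
\begin{equation}\label{ehybrid}
X=\sum_{i=1}^d\E_{z_{-i}}\int_\R p(t)\cos t\;U_i(t)\,dt .
\end{equation}
Here $z_{-i}$ denotes the other coordinates, drawn from the appropriate product law, and $U_i(t)$ is $T_{m(z)}F$ evaluated at $z_i=t$.

Fix $i$ and $z_{-i}$. Then $U_i$ is an entire function with values in the finite-dimensional space $L^q$. For real $a$ and $|\eta|\le1$,
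\[
|\sin(a+\ii\eta)-\sin a|\le e^{|\eta|}-1\le2|\eta| .
\]
Thus replacing $t$ by $t+\ii s$, with $|s|\le Y$, changes each $m_j(z)$ by at most $Y/\sqrt d=1/(2\sqrt q)$. By \eqref{econtract}, $\|U_i(t+\ii s)\|_q\le1$ throughout this strip. Cauchy's theorem and \eqref{ep} give
\[
\Big\|\int p(t)e^{\pm\ii t}U_i(t)\,dt\Big\|_q
=e^{-Y}\Big\|\int p(t\pm\ii Y)e^{\pm\ii t}U_i(t\pm\ii Y)\,dt\Big\|_q\le Ce^{-Y/2}.
\]
By \eqref{ehybrid}, $\|X\|_q\le Cd^{-3}\le d^{-2}$. Markov's inequality now gives $\Pr(|X|>1/d)\le d^{-q}=e^{-\Lambda}$.
\end{proof}

When $v$ itself is available, a simple statistic recovers $y$. Put
\[
\omega=2/\tau,\qquad\gamma=\tfrac1{10}e^{-\omega^2/2},\qquad\Psi(v)=\frac1d\sum_i\cos\big(\omega(Hv)_i\big).
\]

\begin{lemma}\label{lmargin}
With probability at least $1-C/d$, we have $y\Psi(v)\ge2\gamma$.
\end{lemma}

\begin{proof}
Condition on $y$, and let $\xi=Hz$. Orthogonality of characters gives
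\[
\frac1d\sum_j\xi_j^4=\frac1{d^2}\sum_{i_1+i_2+i_3+i_4=0}z_{i_1}z_{i_2}z_{i_3}z_{i_4}.
\]
If two indices in this sum coincide, so do the other two. Such terms sum to at most $3|z|^4$. The terms with four distinct indices form at most $d^3/24$ mutually orthogonal monomials, each occurring $24$ times. Since $\E z_i^2\le M$, their sum has second moment at most $24d^3M^4$. By Chebyshev's inequality, with probability at least $1-C/d$,
\begin{equation}\label{egood}
\frac yd\sum_i\cos z_i\ge0.4,\qquad|z|^2\le2Md,\qquad\frac1d\sum_j\xi_j^4\le13M^2 .
\end{equation}

Fix such a $z$ and write $m=m(z)$. Using $|\sin s-s|\le s^2/2$, we get
\[
|\omega Hm-z|=|\tau^{-1}\sin(\tau\xi)-\xi|\le\tfrac{\sqrt{13}}2\,\tau M\sqrt d\le0.1\sqrt d .
\]
Therefore $\frac yd\sum_i\cos(\omega(Hm)_i)\ge0.3$.

Now average over $v$. Taylor's formula gives
\[
\E\,e^{\ii\omega H_{ij}(v_j-m_j)}=1-\frac{\omega^2(1-m_j^2)}{2d}+O(d^{-3/2}).
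\]
The product over $j$ is $\kappa+O(d^{-1/2})$, where
\[
\kappa=\exp\Big(-\frac{\omega^2}{2d}\sum_j(1-m_j^2)\Big)\ge e^{-\omega^2/2}
\]
does not depend on $i$. Hence $\E[y\Psi(v)\mid y,z]\ge3\gamma-O(d^{-1/2})$.

As a function on $\R^d$, $\Psi$ satisfies $|\nabla\Psi|\le\omega/\sqrt d$ and $|\partial_j^2\Psi|\le\omega^2/d$. Flipping $v_j$ therefore changes it by at most $2|\partial_j\Psi(v)|+2\omega^2/d$. The squares of these bounds sum to at most $8(\omega^2+\omega^4)/d$. By the Efron--Stein inequality, the conditional variance of $\Psi(v)$ is at most $C/d$. Chebyshev's inequality completes the proof.
\end{proof}

To compute $\Psi$ with the activation $\sigma$, we use a weighted form of the usual argument with discriminatory functions.

\begin{lemma}\label{lapprox}
Let $\psi$ be continuous with at most linear growth, and let $\eta>0$. There is a finite sum $\varphi(t)=\sum_kc_k\sigma(a_kt+b_k)$ such that $|\varphi(t)-\psi(t)|\le\eta(1+t^2)$ for all $t\in\R$.
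\end{lemma}

\begin{proof}
It suffices to show that the functions $\sigma(at+b)/(1+t^2)$ span a dense subspace of $C_0(\R)$. Otherwise the Hahn--Banach and Riesz theorems give a nonzero finite signed measure $\nu$, with $\int t^2d|\nu|<\infty$, that annihilates every $\sigma(at+b)$. Since $\sigma$ is Lipschitz and not affine, $\sigma_h(t)=\sigma(t+h)-\sigma(t)$ is bounded and nonconstant for some $h$. The measure $\nu$ annihilates every $\sigma_h(at+b)$. By \cite[Theorem 5]{hornik}, a finite signed measure that annihilates all affine reparametrizations of a bounded nonconstant function is zero. This is a contradiction.
\end{proof}

\begin{theorem}[Incompressibility Theorem]\label{tmain}
There are constants $K_0=K_0(\sigma)$ and $C$ with the following property. To each $\Gamma\in\{\pm1\}^{d\times d}$ one can associate a function $f_\Gamma$ and a probability measure $\mu_\Gamma$ on $[-1,1]^n$, with $|f_\Gamma|\ge1$ on the support of $\mu_\Gamma$. For every decoder, all but a fraction $4e^{-d}$ of the matrices $\Gamma$ satisfy $f_\Gamma\in\mathcal N_2(n,K_0)$ and, simultaneously for all strings $s$,
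\begin{align}
\int\sign(f_\Gamma)\,\overline G_s\,d\mu_\Gamma&\le C\,\frac{(|s|+n)\log n}{n^2},\label{ecorr}\\
\|f_\Gamma-G_s\|_{\mu_\Gamma}&\ge1-C\,\frac{(|s|+n)\log n}{n^2}.\label{eerr}
\end{align}
Here $\overline G_s$ denotes $G_s$ clipped to $[-1,1]$.
\end{theorem}

\begin{proof}
\emph{The network.} Since $\sigma$ is continuous and not affine, there are $\beta,\lambda$ with
\[
D:=\sigma(\beta+2\lambda)+\sigma(\beta-2\lambda)-2\sigma(\beta)\ne0 .
\]
For signs $g,w\in\{\pm1\}$,
\begin{equation}\label{eproduct}
gw=\frac2D\Big[\sigma\big(\beta+\lambda(g+w)\big)+\sigma\big(\beta-\lambda(g+w)\big)-2\sigma(\beta)\Big]-1 .
\end{equation}
Let $g_1,\dots,g_d$ be the columns of $\Gamma$. Put $u_a=\sqrt d\,He_a\in\{\pm1\}^d$ and $W=\Gamma H/\sqrt d$, so that $Wu_a=g_a$. By \eqref{enorm}, $\|W\|\le C$ for all but a fraction $2e^{-d}$ of the matrices $\Gamma$.

Write the first $2d$ input coordinates as $(u,w)$. The others are ignored by the network and are zero in the data. The first hidden layer has the $2d$ units $\sigma(\beta\pm\lambda(Wu+w)_j)$. By \eqref{eproduct}, a fixed affine function $\tilde v$ of this layer equals $g_a\odot w$ whenever $u=u_a$ and $w\in\{\pm1\}^d$.

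Apply Lemma \ref{lapprox} to $\cos\omega t$ with $\eta=\gamma/2$. The second hidden layer has the units $\sigma(a_k(H\tilde v)_i+b_k)$, and the output is
\[
f_\Gamma=\frac1{\gamma d}\sum_i\varphi\big((H\tilde v)_i\big).
\]
Since $H$ is orthogonal, $\|W\|\le C$ implies $f_\Gamma\in\mathcal N_2(n,K_0)$ for a constant $K_0(\sigma)$. For $v\in\{\pm1\}^d$ we have $|Hv|^2=d$, and so
\begin{equation}\label{eclose}
\big|f_\Gamma(u_a,g_a\odot v)-\Psi(v)/\gamma\big|\le2\eta/\gamma=1 .
\end{equation}

\emph{The data.} Draw $(y,v)$ as above, draw $a\in\{1,\dots,d\}$ uniformly and independently, and put $x=(u_a,g_a\odot v)$. Let $\mu_\Gamma$ be the law of $x$ conditioned on $\mathcal E=\{y\Psi(v)\ge2\gamma\}$. By \eqref{eclose}, $yf_\Gamma(x)\ge1$ on $\mathcal E$.

\emph{The correlation bound.} Let $\Gamma$ be uniform, and fix a string $s$ of length $b$. Before conditioning on $\mathcal E$,
\[
\E_{a,y,v}\big[y\,\overline G_s(x)\big]=\frac1d\sum_aX_a(g_a),
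\]
where $X_a$ is the function of Theorem \ref{ttail} for $F=\overline G_s(u_a,\cdot)$. Call $a$ exceptional if $|X_a(g_a)|>1/d$, and put $k_b=\lceil2(2b+d)/\Lambda\rceil$. The columns are independent, so the probability of having at least $k_b$ exceptional indices is at most
\[
(de^{-\Lambda})^{k_b}\le e^{-\Lambda k_b/2}\le e^{-2b-d}.
\]
The sum of these probabilities over all strings is at most $\sum_{b\ge0}2^be^{-2b-d}\le2e^{-d}$. For every remaining $\Gamma$ and every $s$, the bound $|X_a|\le1$ gives
\[
\E_{a,y,v}\big[y\,\overline G_s(x)\big]\le\frac{k_{|s|}+1}d .
\]
By Lemma \ref{lmargin}, conditioning on $\mathcal E$ changes this expectation by at most $C/d$. This proves \eqref{ecorr}. Clipping is $1$-Lipschitz, so $|f_\Gamma-G_s|\ge1-\sign(f_\Gamma)\overline G_s$ on the support of $\mu_\Gamma$. This proves \eqref{eerr}.
\end{proof}

For a decoder with values $\pm1$, inequality \eqref{ecorr} is the accuracy bound stated in the abstract. Only the matrix $W$ depends on $\Gamma$. All other weights are fixed, and the other matrix blocks are multiples of $I$ or $H$.

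\section{Lower Error Bounds on LDR Neural Networks}
We now pass from bits to real parameters. Fix $A_0\ge1$. A \emph{structured architecture} is a feed-forward architecture with $\ell$ layers, widths at most $n^{A_0}$ and a fixed Lipschitz activation. Each weight and bias is a prescribed ratio of polynomials, of degree at most $n^{A_0}$, in $P\ge1$ real parameters. A network of this architecture is \emph{admissible} if its weights and biases are defined and have absolute value at most $n^{A_0}$. The parameters themselves are unrestricted.

This definition covers LDR matrices with fixed or trained operators. It also covers low-rank, block-circulant, Kronecker and butterfly matrices.

\begin{theorem}\label{tldr}
There is a constant $c>0$, depending only on $A_0$ and the activation, with the following property. Fix a structured architecture with $P\ell\le cn^2/\log^2n$. For all but a fraction $4e^{-d}$ of the matrices $\Gamma$, we have $f_\Gamma\in\mathcal N_2(n,K_0)$, and every admissible network $G$ satisfies
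\[
\|f_\Gamma-G\|_{\mu_\Gamma}>\tfrac12 .
\]
\end{theorem}

\begin{proof}
Each layer of an admissible network is $n^{O(1)}$-Lipschitz, and all its hidden vectors have norm $n^{O(\ell)}$ on $\mathcal B$. Round every weight and bias down to a multiple of $\delta=n^{-A_1\ell}$. For a large enough constant $A_1$, this changes the output by at most $1/4$.

A weight $R/Q$ has its rounded value determined by the signs of $Q$ and of the polynomials $R-j\delta Q$, for integers $j$ with $|j\delta|\le n^{A_0}+1$. Altogether there are $N=n^{O(\ell)}$ such polynomials. We may assume $N\ge P$ by repeating some of them. Warren's theorem, in the form given in \cite{gj}, states that $N\ge P$ real polynomials of degree at most $D$ in $P$ variables have at most $(8eDN/P)^P$ sign patterns in $\{-1,0,1\}^N$.

Thus the rounded networks can be listed by a decoder using strings of length $O(P\ell\log n)$. For small $c$, inequality \eqref{eerr} puts each of them at distance more than $3/4$ from $f_\Gamma$.
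\end{proof}

\begin{coro}
Fix an LDR architecture of constant depth with $k$ blocks of size $n\times n$, each of displacement rank at most $r\ge1$. The operators may have $O(n)$ trained entries per block. If its admissible networks approximate every $f\in\mathcal N_2(n,K_0)$ within $1/2$ under every $\mu$, then
\[
kr=\Omega(n/\log^2n).
\]
\end{coro}

\begin{proof}
Including biases and output weights, the architecture has $P=O(krn)$ parameters. Apply Theorem \ref{tldr}.
\end{proof}

Every $n\times n$ block has displacement rank at most $n$, so $kr=O(n)$ represents the dense network exactly. The use of one block per neuron in \cite{zhao} therefore cannot be improved by more than a factor $O(\log^2n)$ in general.

\section{Compressing Dense Neural Networks}
We now show that the logarithm in Theorem \ref{tmain} is necessary. The procedure keeps a fraction $O(1/\log n)$ of the first-layer neurons. Each second-layer neuron can then be estimated with small bias and a variance that is a small power of $n$. Averaging over second-layer neurons removes this variance.

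\begin{theorem}\label{tupper}
For fixed $K$ and $\epsilon>0$,
\[
b_1(n,K,\epsilon)=O(n),\qquad b_2(n,K,\epsilon)=O(n^2/\log n).
\]
For every fixed $L$, $b_L(n,K,\epsilon)=O(n^2)$.
\end{theorem}

\begin{proof}
Fix a small $\delta>0$. We construct a decoder and, for each $f$, a random string $s$ within the stated length such that
\begin{equation}\label{egoal}
\Pr_s\big(|G_s(x)-f(x)|>\delta\big)\le\delta\qquad\text{for every }x\in\mathcal B .
\end{equation}
This suffices. After clipping $G_s$ to the bounded range of the class, we get $\E_s\|f-G_s\|_\mu^2\le C(K,L)\delta$ for every $\mu$, so some string has error at most $\epsilon$. Below, implied constants may depend on $K$, $L$ and $\delta$.

\emph{Step 1: Rounding.} Round the entries of each $W_l$, independently and without bias, to multiples of $\rho/\sqrt n$. By \eqref{enorm}, some outcome changes each matrix by at most $C(K)\rho$ in spectral norm. Round the biases and $\alpha$ to multiples of $\rho$. For a small constant $\rho$, the function changes uniformly by at most $\delta/4$ and lies in $\mathcal N_L(n,K+1)$. Call it $f_0$.

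Each row is now $\rho/\sqrt n$ times an integer vector of $\ell_1$ norm $O(n)$. In unary notation, a neuron therefore costs $O(n)$ bits. This proves $b_L=O(n^2)$.

\emph{Step 2: Equalizing the output weights.} Replace unit $i$ of the last hidden layer by $k_i=\max\{1,\lceil\alpha_i^2\rceil\}$ copies. Divide their preactivations by $\sqrt{k_i}$, and let each copy apply $t\mapsto\alpha_i\sigma(\sqrt{k_i}\,t)/k_i$. After adding zero units if necessary, we obtain
\[
f_0=\frac1n\sum_{i=1}^N\varphi_i(t_i),\qquad t=Ah_{L-1}+\theta,\qquad n\le N\le C(K)n .
\]
Here $\varphi_i$ is $1$-Lipschitz, $|\varphi_i(0)|\le1$, $\|A\|=\|W_L\|$, and $|t|^2\le C(K,L)n$. Each new unit still costs $O(n)$ bits.

For $L=1$, store $O(\delta^{-3})$ randomly chosen units and output their rescaled average. Since $\sum_i\varphi_i(t_i)^2\le C(K)n$, Chebyshev's inequality gives \eqref{egoal}. From now on let $L=2$, $z=W_1x+\theta_1$ and $h=\sigma(z)$.

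\emph{Step 3: Trigonometric approximation.} Let $0<\eta<1$ and $R=4/\eta$. Extend $\varphi_i|_{[-R,R]}$ by reflection to a $4R$-periodic, $1$-Lipschitz function. A Fej\'er mean $P_i$, of order depending only on $\eta$, approximates this extension within $\eta$ and satisfies $|P_i|\le R+1$. For $|t|>R$ we have $|\varphi_i(t)-P_i(t)|\le4|t|\le\eta t^2$. Thus
\[
P_i(t)=\sum_{\omega\in\Omega}c_{i\omega}e^{\ii\omega t},\qquad|\varphi_i(t)-P_i(t)|\le\eta(1+t^2),
\]
where $|c_{i\omega}|\le R+1$ and the finite set $\Omega$ depends only on $\eta$. Choose $\eta$ so that $f_1=\frac1n\sum_iP_i(t_i)$ is uniformly within $\delta/4$ of $f_0$.

\emph{Step 4: The string.} Let $V\ge1$ be a constant to be chosen in Step 6, and put
\[
m=\lceil n^{0.1}\rceil,\qquad T=n^{0.02},\qquad k=\lceil n^{0.97}\rceil,\qquad p=\frac{100V(1+\max_{\omega\in\Omega}\omega^2)}{\log n}.
\]
Using independent random choices, store the following, together with the indices of the stored units.
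\begin{enumerate}
\item[a)] A uniformly random set $I$ of $m$ second-layer units.
\item[b)] The set $J$ of first-layer units $j$ with $|A_{ij}|>n^{-0.1}$ for some $i\in I$. The rows of $A$ have bounded norm, so $|J|=O(n^{0.3})$.
\item[c)] Two sets $S,S'$ of first-layer units, each containing every unit independently with probability $p$.
\item[d)] A uniform matrix $Q\in\{\pm1\}^{k\times n}$, the product $W_1Q^T$, and $\theta_1$.
\end{enumerate}
Item d), a Johnson--Lindenstrauss sketch, costs $O(n^{1.97}\log n)$ bits. If $S$ or $S'$ has more than $2pKn$ elements, send the empty string instead. This happens with probability $o(1)$. The length is therefore always $O(n^2/\log n)$, and we may analyze the procedure without this cutoff.

\emph{Step 5: Removing large terms.} Fix $x$. The decoder computes $\hat z=W_1Q^TQx/k+\theta_1$. Each $\hat z_j-z_j$ is an average of $k$ independent centered variables of subexponential norm $O(\sqrt n)$. Bernstein's inequality gives
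\[
\Pr(|\hat z_j-z_j|>T)\le2e^{-ckT^2/n}\le2e^{-cn^{0.01}}.
\]
Hence $\max_j|\hat z_j-z_j|\le T$ with probability $1-o(1)$. Fix such a $Q$. The decoder forms
\[
\tilde h_j=\begin{cases}h_j,&j\in J,\\ \sigma(\hat z_j),&j\notin J,\ |\hat z_j|>2T,\\ \sigma(0),&\text{otherwise.}\end{cases}
\]
In each case $|h_j-\tilde h_j|\le\min\{|z_j|,3T\}$. For $i\in I$, put
\[
\tilde t_i=(A\tilde h+\theta)_i,\qquad y_{ij}=A_{ij}(h_j-\tilde h_j),\qquad v_i=\sum_jy_{ij}^2 .
\]
Then $t_i=\tilde t_i+\sum_jy_{ij}$, and
\begin{equation}\label{ey}
|y_{ij}|\le3n^{-0.08},\qquad\|(y_{ij})\|\le3T\|A\|,\qquad v_i\le\sum_jA_{ij}^2z_j^2 .
\end{equation}
The decoder knows $\tilde t_i$, and it knows $y_{ij}$ for $j\in S\cup S'$.

\emph{Step 6: Discarding units of large variance.} Let
\[
\hat v_i=\frac1p\sum_{j\in S'}y_{ij}^2,\qquad I'=\{i\in I:\hat v_i\le V\},\qquad f_2=\frac N{nm}\sum_{i\in I'}P_i(t_i).
\]
Given $I$, the variable $\hat v_i$ has mean $v_i$ and variance at most $9n^{-0.16}v_i/p$. If $v_i>2V$, Chebyshev's inequality gives $\Pr(i\in I')=O(n^{-0.16}\log n)=o(1/m)$. So with probability $1-o(1)$,
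\begin{equation}\label{ev}
v_i\le2V\qquad\text{for all }i\in I'.
\end{equation}
Moreover, $\sum_{i\le N}\sum_jA_{ij}^2z_j^2\le\|A\|^2|z|^2\le C(K)n$. By \eqref{ey} and Markov's inequality, $\E|I\setminus I'|\le C(K)m/V$. The $P_i$ are bounded and $I$ is uniform, so
\[
\E|f_2-f_1|\le C(K,\eta)\,(m^{-1/2}+V^{-1}).
\]
Choose $V$ so that $\Pr(|f_2-f_1|>\delta/4)\le\delta/2$ for large $n$.

\emph{Step 7: The estimator.} Fix $I$ and $S'$ satisfying \eqref{ev}, so that only $S$ remains random. The decoder outputs the real part of
\[
\hat f=\frac N{nm}\sum_{\omega\in\Omega}\sum_{i\in I'}c_{i\omega}Z_{i\omega},\qquad
Z_{i\omega}=e^{\ii\omega\tilde t_i}\prod_{j\in S}\Big(1+\frac{e^{\ii\omega y_{ij}}-1}p\Big).
\]
Fix $\omega$. Put $\zeta_j=p^{-1}\mathbf 1_{j\in S}-1$ and $a_{ij}=1-e^{-\ii\omega y_{ij}}$ for $i\in I'$. Then
\[
Z_{i\omega}=e^{\ii\omega t_i}\prod_j(1+\zeta_ja_{ij}),
\]
and the $\zeta_j$ are independent and centered, with variance at most $1/p$. By \eqref{ey} and \eqref{ev}, the matrix $a=(a_{ij})$ satisfies
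\[
\sum_j|a_{ij}|^2\le2V\omega^2,\qquad
\|a\|\le|\omega|\,\|(y_{ij})\|+\frac{\omega^2}2\Big(\sum_{i\in I'}\sum_jy_{ij}^4\Big)^{1/2}=O(T).
\]
The contribution of $\omega$ to $\hat f-f_2$ is
\[
D_\omega=\sum_{i\in I'}\beta_i\Big(\prod_j(1+\zeta_ja_{ij})-1\Big),\qquad\beta_i=\frac N{nm}c_{i\omega}e^{\ii\omega t_i},
\]
where $|\beta|^2=O(1/m)$. Products of the $\zeta_j$ over distinct sets are orthogonal. Therefore
\begin{align*}
\E|D_\omega|^2&\le\sum_{r\ge1}\frac1{p^rr!}\sum_{j_1,\dots,j_r}\Big|\sum_i\beta_ia_{ij_1}\cdots a_{ij_r}\Big|^2\\
&\le\sum_{r\ge1}\frac{\|a\|^2|\beta|^2(2V\omega^2)^{r-1}}{p^rr!}
\ \le\ \frac{\|a\|^2|\beta|^2}p\,e^{2V\omega^2/p}.
\end{align*}
In the second inequality we summed over $j_1$ using the spectral norm, and then over $j_2,\dots,j_r$ using the row norms. The choice of $p$ gives $e^{2V\omega^2/p}\le n^{0.02}$. Hence
\[
\E|D_\omega|^2=O(n^{0.04-0.1+0.02}\log n)=o(1).
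\]
Since $\Omega$ is a fixed finite set, $|\hat f-f_2|\le\delta/4$ with probability $1-o(1)$. Adding the four errors and the failure probabilities proves \eqref{egoal}.
\end{proof}

\begin{theorem}[Exact Compression Order]\label{torder}
For every $L\ge1$ there is a constant $K_0(\sigma,L)$ such that the following holds for all fixed $K\ge K_0(\sigma,L)$ and $0<\epsilon<1$:
\[
b_L(n,K,\epsilon)=\begin{cases}\Theta(n),&L=1,\\ \Theta(n^2/\log n),&L=2.\end{cases}
\]
For $L\ge3$, $b_L(n,K,\epsilon)$ is $\Omega(n^2/\log n)$ and $O(n^2)$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem \ref{tupper}. The lower bound for $L=2$ follows from \eqref{eerr}.

To add a hidden layer to $f=f_\Gamma$, use Lemma \ref{lapprox} to find $\varphi$ within $1$ of $t\mapsto2t$ on the bounded range of $f$. Compute $\varphi(f)$ with each unit of $\varphi$ repeated $n$ times. The new weight blocks are multiples of $\mathbf 1\alpha^T/n$ and have bounded norm. On the support of $\mu_\Gamma$, the new output has the same sign as $f$ and absolute value at least one. Thus \eqref{ecorr} and \eqref{eerr} persist at every fixed depth $L\ge2$.

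For $L=1$, let $g\in\{\pm1\}^d$ and $W=H\operatorname{diag}(g)H$. Then $Wu_a=g_au_a$, where $g_a$ is now a sign. By \eqref{eproduct}, one hidden layer computes the average of the coordinates of $(Wu_a)\odot u_a$, which is $g_a$. Let $\mu$ be uniform on $u_1,\dots,u_d$. A function within $\epsilon$ of this network has, after clipping, correlation at least $1-\epsilon$ with $g$. By Hoeffding's inequality, a fixed function achieves this for at most a fraction $e^{-(1-\epsilon)^2d/2}$ of all $g$. Hence $b_1=\Omega(n)$.
\end{proof}

\section{Conclusion}
For networks with bounded spectral norms, a second hidden layer raises the cost of compression at constant error from $\Theta(n)$ to $\Theta(n^2/\log n)$ bits. A guarantee that LDR layers give a polynomial saving must therefore use properties of the network or the data beyond bounded depth, bounded spectral norms and a constant margin.

The results are asymptotic, and the constant $K_0$ obtained here is very large. The hard distribution depends on the network, and Theorem \ref{tldr} assumes polynomially bounded weights. For three or more hidden layers, a factor $\log n$ remains between the bounds.

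\end{document}
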